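# HOW MANY DEGREES OF FREEDOM CAN ADDITIVE PRINCIPAL COMPONENTS USE? SHARP THRESHOLDS FOR SPURIOUS CONCURVITY

Claude

*Autonomous unpublished manuscript*

Additive principal components are commonly estimated by an eigenanalysis in finite-dimensional spaces of transforms. We ask how large these spaces may be when the number of variables is fixed and the sample size $n$ grows.

Suppose the bivariate copula densities are bounded above and away from zero. A rule that builds an asymptotically dense space from a variable's own sample is consistent for all such dependence structures if and only if, for every $h>0$, only $o_P(\sqrt n)$ observations have leverage above $h$.

If the marginal densities are also bounded above and away from zero on compact intervals, polynomials of degree $d\to\infty$ are consistent exactly when $d=o(n^{3/4})$. Splines of positive degree with quantile knots then need of order $\log n/\log\log n$ observations per knot. With a fixed number per knot, any fixed number of the smallest sample eigenvalues tend to zero. For Gaussian data with largest absolute correlation $\rho<1$, the critical polynomial degree is $n^{(1-\rho)/2+o(1)}$.

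*Key words and phrases.* Additive models, concurvity, maximal correlation, leverage, regression splines, sieve estimation.

## 1. Introduction

The smallest additive principal component (APC) of $X_1,\dots,X_p$ minimizes $\operatorname{var}\sum_j\phi_j(X_j)$ subject to $\sum_j\operatorname{var}\phi_j(X_j)=1$. A minimum near zero reveals an approximate additive equation, or *concurvity*. Donnell, Buja and Stuetzle (1994) estimate APCs by using sample variances and restricting each $\phi_j$ to a space of polynomials or splines. They leave the size of these spaces as an open problem, and suggest provisionally that the total dimension be kept below a fraction such as $n/5$.

This paper finds the asymptotic limits of that estimator. The obstruction is a birthday coincidence. Suppose that each of two variables has $N$ observations which its own space can fit almost exactly. For independent variables, some observation has this property in both once $N\gg\sqrt n$. Two spikes at that observation cancel, and the analysis reports an almost perfect equation.

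Our main result is that, for bounded dependence, such coincidences of high leverage are the *only* obstruction. The table shows what this means for the usual spaces, under the assumptions of Section 3.

| Spaces | Range covered by norm equivalence | Actual threshold |
|---|---|---|
| Polynomials of degree $d$, bounded densities | $d^2\log d=o(n)$ | $d\asymp n^{3/4}$ |
| Splines, $m$ observations per knot, bounded densities | $m/\log n\to\infty$ | $m\asymp\log n/\log\log n$ |
| Polynomials of degree $d$, Gaussian data | at most $d=O(\log n)$ | $d=n^{(1-\rho)/2+o(1)}$ |

Convergence of nonlinear factor and canonical analyses was studied by Dauxois and Pousse (1977) and Dauxois and Nkiet (1998). For penalized estimators, sufficient conditions are due to Fukumizu, Bach and Gretton (2007) and, for APCs, Tan, Buja and Ma (2015).

For subspace estimators, the best general tool we know is uniform equivalence of sample and population norms [Huang (2003), Cohen, Davenport and Leviatan (2013) and Belloni, Chernozhukov, Chetverikov and Kato (2015)]. It cannot reach our polynomial thresholds. For uniform data, norm equivalence is false beyond degrees of order $\sqrt n$ [Xu and Zhang (2024)]. For Gaussian data it fails at the monomial $x^d$ once $d\ge3\log n$. APC estimates thus remain consistent long after the sample Gram matrices have ceased to resemble their expectations.

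The proof borrows the division into light and heavy terms from the random graph argument of Friedman, Kahn and Szemerédi (1989). To handle arbitrary subspaces, we encode the large values of a transform by a few observations. This step uses the perceptron argument of Novikoff (1962) as a compression scheme, in the manner of Littlestone and Warmuth (1986) and Zhang (2002). The scale $d^2/n$ in the polynomial calculation is familiar for equally spaced nodes [Coppersmith and Rivlin (1992) and Rakhmanov (1996)].

Section 2 states the criterion and Section 3 the thresholds. Readers interested mainly in the conclusions may stop there. Section 4 proves the general results, and Section 5 counts high-leverage observations in the particular spaces.

## 2. Definitions and a criterion for consistency

**2.1. *Population and sample APCs.*** Fix $p\ge2$. Each $X_j$ has a continuous distribution $\mu_j$. Each pair $(X_j,X_l)$ has a positive, square integrable density $c_{jl}$ relative to $\mu_j\otimes\mu_l$. Except in the Gaussian results, we assume that for some $b>0$,

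$$b\le c_{jl}\le 1/b\qquad(j\ne l).\tag{B}$$

The APC operator acts on vectors of centered transforms by $(\mathbf P\Phi)_j=\mathbf E(\sum_l\phi_l\mid X_j)$. The operator $\mathbf P-\mathbf I$ has off-diagonal kernels $c_{jl}-1$ and is Hilbert–Schmidt. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mathbf P$ below 1, continued by ones if there are only finitely many. Then $\lambda_k\to1$.

We observe $n$ independent copies of $(X_1,\dots,X_p)$. Write $\mathbf E_n$ for the sample mean and $\|\phi\|_n^2=\mathbf E_n\phi^2$. A *rule* for $X_j$ assigns to its unordered sample, measurably, a finite-dimensional space $H_j$ of functions containing the constants. Nonrandom spaces and splines with quantile knots are examples. The rule is *dense* if

$$\min_{\phi\in H_j}\|g-\phi\|_n\to0\quad\text{in probability, for every }g\in L_2(\mu_j).$$

Sample APCs use the empirical distribution and the empirically centered members of $H_j$. Their eigenvalues $\hat\lambda_k$ are listed in the same way.

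**DEFINITION 2.1.** The sample APCs are *consistent* if $\hat\lambda_k\to\lambda_k$ in probability for every $k$. They *collapse* if $\hat\lambda_k\to0$ in probability for every $k$.

For $p=2$, the number $1-\hat\lambda_1$ is the sample maximal correlation over $H_1\times H_2$. Our results therefore also cover single-predictor ACE [Breiman and Friedman (1985)] with least squares smoothers.

**2.2. *Leverage.*** The leverage of observation $i$ in variable $j$ is the diagonal element of the hat matrix,

$$\ell_j(i)=\max_{\phi\in H_j,\ \|\phi\|_n>0}\ \frac{\phi(X_{ji})^2}{\sum_k\phi(X_{jk})^2}.$$

Put $N_j(h)=\#\{i:\ell_j(i)>h\}$. The decisive condition is

$$N_j(h)=o_P(\sqrt n)\quad\text{for every }h>0.\tag{1}$$

The leverages sum to the dimension of $H_j$ on the sample. Hence (1) forces that dimension to be $o_P(n)$.

**THEOREM 2.2.** *Assume* (B).

(a) *If all $p$ rules are dense and satisfy* (1), *the sample APCs are consistent. The eigenvalues above* 1 *converge as well. At a simple population eigenvalue other than* 1, *the sample transforms converge to the population transforms in $\|\cdot\|_n$, in probability and up to sign.*

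(b) *A rule that violates* (1) *for some marginal distribution is inconsistent when used for two independent variables with that distribution.*

(c) *Suppose that two of the variables satisfy $\Pr\{N_j(h)\ge a_n\sqrt n\}\to1$ for every $h<1$. If $\liminf a_n>0$, the sample APCs are inconsistent. If $a_n\to\infty$, they collapse. Both statements also hold along subsequences.*

For example, step functions on groups of $m=o(n)$ consecutive order statistics are consistent as soon as $m\to\infty$, however slowly. By part (b), no rule whose dimension is a fixed fraction of $n$ is consistent under independence.

## 3. Thresholds for the usual spaces

In Sections 3.1 and 3.2 we assume (B) and the following condition.

(M) Each $\mu_j$ lives on a compact interval, where it has a density bounded above and away from zero.

**3.1. *Polynomials.***

**THEOREM 3.1.** *Assume* (B) *and* (M), *and let each $H_j$ consist of the polynomials of degree at most $d$, where $d\to\infty$. The sample APCs are consistent if and only if $d=o(n^{3/4})$. If $d/n^{3/4}\to\infty$, they collapse.*

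Near this threshold, of order $d^2/n$ observations at the ends of each interval are fitted almost exactly. They do no harm until their number reaches $\sqrt n$.

**3.2. *Splines with quantile knots.*** Fix a degree $q\ge1$. Let $H_j$ be the splines of degree $q$ with simple knots at the order statistics of ranks $m,2m,\dots,(\lfloor n/m\rfloor-1)m$, where $m=o(n)$.

**THEOREM 3.2.** *Assume* (B) *and* (M), *and put $r_n=m\log\log n/\log n$. The sample APCs are consistent if $\liminf r_n>q$, and they collapse if $\limsup r_n<1/(q+1)$. For $q=1$, consistency holds whenever $\liminf r_n>1/2$, so the constant is sharp.*

Spending $n/5$ degrees of freedom corresponds to $m\approx5p$, which leads to collapse. So does every other fixed fraction.

**3.3. *Gaussian data.*** Gaussian APC transforms can be taken to be Hermite polynomials, so polynomial spaces are the natural choice. Extreme values of correlated Gaussian variables tend to occur together, and this lowers the threshold.

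**THEOREM 3.3.** *Let $(X_1,\dots,X_p)$ be Gaussian with standard marginals and $\rho=\max_{j\neq l}|\operatorname{corr}(X_j,X_l)|<1$.*

(a) *The conclusions of Theorem* 2.2(a) *hold for any nonrandom dense spaces of dimension $o(n^{(1-\rho)/2})$. This includes polynomials of degree $d\to\infty$ with $d=o(n^{(1-\rho)/2})$.*

(b) *For polynomials of degree $d\ge n^\alpha$, with $\alpha>(1-\rho)/2$, the sample APCs collapse.*

In the horseshoe example of Donnell, Buja and Stuetzle (1994, Section 3.4), $\rho=0.8$ and the critical exponent is $1/10$.

## 4. Proof of the criterion

Until the last step we work with one pair of variables, written $X,Y$, with spaces $H,H'$ and density $c$. "With high probability" (whp) means with probability tending to 1. The letters $C$ and $c_0$ denote positive constants that may change between occurrences.

**4.1. *The matching between two samples.*** Condition on the ordered values $x_1,\dots,x_n$ and $y_1,\dots,y_n$, which we call the margins. This fixes both spaces. The observations are $(x_i,y_{\pi(i)})$, where the permutation $\pi$ has probability proportional to $\prod_ic(x_i,y_{\pi(i)})$.

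**LEMMA 4.1.** *Assume* (B) *and let $L=b^{-4}$. Given any $r$ pairs of the matching, each pair of unused indices is matched with probability between $1/(L(n-r))$ and $L/(n-r)$. In particular, $k$ specified pairs all occur with probability at most $(eL/n)^k$.*

**PROOF.** Exchanging $j$ and $j'$ is a bijection between the completions with $\pi(i)=j$ and those with $\pi(i)=j'$. It changes weights by a factor of at most $L$. The last assertion uses $n(n-1)\cdots(n-k+1)\ge(n/e)^k$. □

**4.2. *Spurious concurvity.***

**LEMMA 4.2.** *Suppose $k$ observations have leverage above $h$ in both variables. Let $\varepsilon=1-h+1/n$. If $k\varepsilon<1$, then $\hat\lambda_k\le2k\varepsilon/(1-k\varepsilon)$.*

**PROOF.** Let $Q,Q'$ project $\mathbb R^n$ onto the centered spaces. A unit vector $u$ supported on the $k$ observations satisfies $|u-Qu|^2\le k\varepsilon$, and likewise for $Q'$. The transforms $(Qu,-Q'u)$ therefore form a $k$-dimensional space on which the APC Rayleigh quotient has the stated bound. □

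**PROOF OF THEOREM 2.2(c).** Let $S,T$ be the sets of values with leverage above $h$ in the two margins. Reveal $\pi$ on $S$ one index at a time. Until $k$ partners have fallen in $T$, each does so with conditional probability at least $(|T|-k)/(Ln)$. The probability of $k$ coincidences is thus at least

$$\Pr\{\operatorname{Bin}(|S|,(|T|-k)/(Ln))\ge k\}.$$

This tends to 1 if $a_n\to\infty$, and stays away from 0 if $\liminf a_n>0$. Apply Lemma 4.2 with $h$ near 1. For inconsistency, choose $k$ with $\lambda_k>1/2$. □

**PROOF OF THEOREM 2.2(b).** There are $h,\delta>0$ such that, along a subsequence, the event $|S|,|T|\ge\delta\sqrt n$ has probability at least $\delta^2$. Condition on this event. Given the margins, $\pi$ is uniform.

Let $u_i,v_j$ be the rows of orthonormal basis matrices of the centered spaces, and put $M(\pi)=\sum_iu_iv_{\pi(i)}^T$. Then $1-\hat\lambda_1=\|M(\pi)\|$. Consistency would require $\|M(\pi)\|\to0$ in probability.

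Choose $i\in S$ and $j\in T$ uniformly, and let $i'=\pi^{-1}(j)$, $j'=\pi(i)$. Exchange partners to obtain $\pi'$ with $\pi'(i)=j$. The density of $\pi'$ relative to the uniform law is $Z/\mathbf EZ$, where $Z$ counts the matched pairs in $S\times T$ and expectations are taken given the margins. Since $\mathbf EZ\ge\delta^2$, this density has second moment at most $2+\delta^{-2}$. By Cauchy–Schwarz, $\|M(\pi')\|\to0$ in probability too.

However,

$$M(\pi')-M(\pi)=(u_i-u_{i'})(v_j-v_{j'})^T.$$

Here $|u_i|^2>h-1/n$. Also $\mathbf E\langle u_i,u_{i'}\rangle^2\le1/n$, because $i'$ is uniform and independent of $i$. The same holds for $v_j,v_{j'}$. The difference therefore has norm at least $h/2$ whp, a contradiction. □

**4.3. *Encoding the large values of a transform.*** From now on $t$ ranges over $1,2,4,\dots$.

**LEMMA 4.3.** *Let $H$ carry a positive semidefinite inner product, with seminorm $|\cdot|_*$. Let $G$ be a finite set such that $\phi(x)^2\le hn|\phi|_*^2$ for all $x\in G$ and $\phi\in H$. Let $\kappa_x$ represent evaluation at $x$. If $|\phi|_*\le1$, there are functions*

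$$\phi_t=\frac{t}{4hn}\sum_{k=1}^{M_t}\pm\kappa_{x_{t,k}},\qquad x_{t,k}\in G,$$

*with repetitions allowed, such that*

$$\max_G|\phi-\phi_t|\le t/4\quad\text{for all }t,\qquad\sum_tt^2M_t\le32hn.$$

**PROOF.** For $t\ge4\sqrt{hn}$ take $\phi_t=0$. Proceed downward in $t$, retaining the current approximation. While the residual exceeds $t/4$ in absolute value at some $x\in G$, add $\pm t\kappa_x/(4hn)$, with the sign of that residual.

Since $|\kappa_x|_*^2\le hn$, each step lowers the squared seminorm of the residual by at least $t^2/(16hn)$. If $m_t$ steps occur at level $t$, then $\sum t^2m_t\le16hn$.

A step at level $r\ge t$ counts as $r/t$ steps of size $t$. Thus $M_t=\sum_{r\ge t}(r/t)m_r$, and $\sum t^2M_t\le2\sum r^2m_r$. □

**4.4. *Two transforms are rarely large together.*** A single transform may put all its variance on one observation. The next result shows that two transforms cannot concentrate on the same observations.

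**PROPOSITION 4.4.** *Under the assumptions of Theorem* 2.2(a) *or Theorem* 3.3(a), *there are positive constants $C,\gamma,t_*$ with the following property. For each $h\in(0,1)$, whp,*

$$\mathbf E_n\big[w^2\,1\{w\ge t_0\}\big]\le C(h+t_0^{-\gamma}),\qquad w=\min(|\phi(X)|,|\psi(Y)|),\tag{2}$$

*simultaneously for all dyadic $t_0\ge t_*$ and all $\phi\in H$, $\psi\in H'$ with $\|\phi\|_n,\|\psi\|_n\le1$.*

**PROOF.** Only levels $t\le\sqrt n$ matter, since $w\le\sqrt n$.

*Bounded densities.* Condition on the margins, and let $S,T$ be the sets of leverage above $h$. By (1) and Lemma 4.1, whp $|S|,|T|\le\sqrt n$ and no observation lies in $S\times T$.

Apply Lemma 4.3 to $\phi$ and $\psi$, using $\|\cdot\|_n$ and the sample values outside $S$ and $T$. Call the two signed multisets defining $\phi_t,\psi_t$ a *code*. Its length is $M=M_t+M_t'$. The code determines the sets of sample values

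$$A=\{x\notin S:|\phi_t(x)|\ge3t/4\},\qquad A'=\{y\notin T:|\psi_t(y)|\ge3t/4\}.$$

Every observation with $w\ge t$ lies in

$$E=(A\times A')\cup(A\times T)\cup(S\times A').$$

On $A$ we have $|\phi|\ge t/2$, and similarly on $A'$. Hence $|A|,|A'|\le4n/t^2$. Call any code with these two bounds *admissible*. For such a code,

$$|E|\le16n^2t^{-4}+8n^{3/2}t^{-2}\le24n^2t^{-3}.$$

Lemma 4.1 now gives, for each fixed code and with $\gamma=1/2$,

$$\Pr\{\text{the code is admissible and }E\text{ holds at least }k\text{ observations}\}\le\Big(\frac{Cn}{k\,t^{2+2\gamma}}\Big)^k.\tag{3}$$

*The union bound.* This step works for any $\gamma\in(0,1/2]$. Put $\beta=\gamma/6$ and take an integer $k$ with $nt^{-2-\gamma}\le k\le n$. A code is a multiset from at most $4n$ symbols. The number of codes of length at most $\beta k$ is therefore at most

$$\big(5en/(\beta k)\big)^{\beta k}\le(Ct^{\gamma/2})^k.$$

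The right side of (3) is at most $(Ct^{-\gamma})^k$. For $t\ge t_*$, with $t_*$ large, the product of these bounds is at most $t^{-\gamma k/4}\le2^{-k}$.

The sum over $k$ and $t$ tends to zero. Indeed, there are $O(\log n)$ levels. For $t\le n^{1/4}$ we have $k\ge n^{1/4}$, and for larger $t$ the sum over $k$ is at most $2n^{-\gamma/16}$.

Thus, whp, the set $E$ of every admissible code holds at most $M/\beta+nt^{-2-\gamma}$ observations. The left side of (2) is then at most

$$\frac4n\sum_{t\ge t_0}t^2\Big(\frac{M_t+M_t'}\beta+nt^{-2-\gamma}\Big)\le C(h+t_0^{-\gamma}).$$

*Gaussian data.* Let $\mu$ be the standard normal law and $\theta=1/(1+\rho)>1/2$. Hypercontractivity [Nelson (1973)] gives, for all Borel sets,

$$\Pr\{X\in A,Y\in A'\}\le(\mu(A)\mu(A'))^\theta.\tag{4}$$

Split the sample into halves $I,I'$. By symmetry it suffices to bound the contribution of $I$ to (2). Condition on the observations in $I'$ and set $|\phi|_*^2=n^{-1}\sum_{i\in I'}\phi(X_i)^2$. Now let

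$$S=\{x\in\mathbb R:\phi(x)^2>hn|\phi|_*^2\text{ for some }\phi\in H\},$$

and define $T$ likewise.

A fresh point in $S$ has leverage above $h/(1+h)$ when added to $I'$. Exchangeability therefore gives $\mathbf E\mu(S)\le4\dim H/(hn)$. Hence $\mu(S)^\theta$ and $\mu(T)^\theta$ are $o_P(n^{-1/2})$. By (4), whp no observation of $I$ lies in $S\times T$.

Apply Lemma 4.3 to the values from $I$ outside $S$ and $T$. Codes now name indices in $I$, and $A,A'$ are defined as subsets of $\mathbb R$. Given the named observations, these sets are fixed and the remaining observations of $I$ are independent copies of $(X,Y)$.

Choose $\eta,\gamma>0$ with $(2-\eta)\theta=1+2\gamma$. Call a code admissible if $\mu(A),\mu(A')\le t^{\eta-2}$. We claim that whp all codes produced by Lemma 4.3 at levels $t\ge t_*$ are admissible.

Such codes have length at most $64n/t^2$, and each of their sets $A,A'$ holds at most $4n/t^2$ values from $I$. There are at most $\exp(Cnt^{-2}\log t)$ codes of that length. For each, Chernoff's inequality bounds the chance of so few values in a set of measure above $t^{\eta-2}$ by $\exp(-c_0nt^{\eta-2})$. For large $t_*$ the total is $O(\log n)\exp(-c_0n^{\eta/2})$, proving the claim.

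For an admissible code, (4) and $t\le\sqrt n$ give

$$\Pr\{(X,Y)\in E\}\le t^{-2-4\gamma}+2t^{-1-2\gamma}n^{-1/2}\le3t^{-2-2\gamma}.$$

So (3) holds for the unnamed observations. The named ones add at most $M$ to the count, and the union bound finishes the proof as before. □

**4.5. *Bounded transforms.*** Divide each marginal range into $K$ intervals of equal probability, with $K$ a power of 2. Let $\bar f$ replace $f$ by its sample mean on each interval. Let $c_K$ be the population average of $c$ on each of the $K^2$ cells. Then $c_K\to c$ in $L_2$.

**LEMMA 4.5.** *Fix $R,\varepsilon>0$. Let $\mathcal F_n$ be a collection of pairs of functions bounded by $R$, determined by the margins, with $\log|\mathcal F_n|=o_P(n)$. For every sufficiently large $K$, whp,*

$$\max_{(f,g)\in\mathcal F_n}|\mathbf E_nfg-\mathbf E_n\bar f\bar g|\le\varepsilon.$$

**PROOF.** First draw the data from $c_K$. Given the margins and the cell counts, the matching is uniform among those with these counts. The conditional mean of $\mathbf E_nfg$ is $\mathbf E_n\bar f\bar g$.

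This matching can be generated from a fixed one by independent uniform permutations within the intervals of both variables. A transposition changes $\mathbf E_nfg$ by at most $4R^2/n$. Reveal the $2n$ entries in turn and apply Azuma's inequality. A deviation above $\varepsilon$ has probability at most $2e^{-an}$, where $a=\varepsilon^2/(64R^4)$ does not depend on $K$. The event that $|\mathcal F_n|\le e^{an/2}$ and the conclusion fails thus has probability at most $2e^{-an/2}$.

Under the true density, the log likelihood ratio divided by $n$ converges to $\int c\log c-\int c_K\log c_K$. This is less than $a/4$ for large $K$, by $L_2$ convergence. The same event therefore has true probability at most $2e^{-an/4}+o(1)$. □

**4.6. *Convergence of the spectrum.***

**PROOF OF THEOREMS 2.2(a) AND 3.3(a).** We first show that for each $\varepsilon>0$ and every sufficiently large $K$, whp,

$$\sup|\mathbf E_n\phi\psi-\mathbf E_n\bar\phi\bar\psi|\le7\varepsilon,\tag{5}$$

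where the supremum is over the $\|\cdot\|_n$ unit balls of $H$ and $H'$.

Let $f,g$ be the truncations of $\phi,\psi$ to $[-R,R]$. Separating the cases $w\ge t_0$ and $w<t_0$ gives

$$|\mathbf E_n\phi\psi-\mathbf E_nfg|\le\big(2\,\mathbf E_n[w^21\{w\ge t_0\}]\big)^{1/2}+2t_0/R.$$

By Proposition 4.4, this is uniformly at most $\varepsilon$ whp, once $h$ is small, $t_0$ is large and then $R$ is large.

For the averaged functions, write

$$\mathbf E_n\bar\phi\bar\psi=n^{-2}\sum_{i,k}\hat c(x_i,y_k)\phi(x_i)\psi(y_k),$$

where $\hat c$ is the cell frequency divided by the product of the marginal frequencies. For fixed $K$, $\hat c\to c_K$ almost surely. Truncation affects a fraction at most $2/R^2$ of the pairs $(i,k)$. By Cauchy–Schwarz, it changes the sum by at most

$$\Big(2/R+\int c_K^2\,1\{c_K^2\ge R\}\Big)^{1/2}+o_P(1).$$

The functions $c_K^2$ are uniformly integrable. So this is below $\varepsilon$ whp for a large $R$ that does not depend on $K$.

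The two unit balls have $\varepsilon$-nets of size $\exp(o_P(n))$. Apply Lemma 4.5 to the truncated members of these nets. Truncation and averaging are contractions, so $|\mathbf E_nfg-\mathbf E_n\bar f\bar g|\le5\varepsilon$ throughout the unit balls. This proves (5).

Now work in $(\mathbb R^n)^p$, with $(\mathbf B\Phi)_j=\sum_{l\ne j}\phi_l$. Let $\mathbf Q$ project onto the product of the centered spaces $H_j$. Let $\mathbf G$ project onto the product of the centered step functions on the $K$ intervals. The sample version of $\mathbf P-\mathbf I$, extended by zero, is $\mathbf{QBQ}$.

Applying (5) to all pairs gives $\|\mathbf{QBQ}-\mathbf{QGBGQ}\|\le7p\varepsilon$ whp. Since the rules are dense, $\|(\mathbf I-\mathbf Q)\mathbf G\|\to0$ in probability. Hence

$$\|\mathbf{QBQ}-\mathbf{GBG}\|\le7p\varepsilon+o_P(1).$$

The operator $\mathbf{GBG}$ is represented by a matrix of fixed size, built from cell frequencies. That matrix converges to the one representing the operator with kernels $(c_{jl})_K-1$. As $K\to\infty$, this operator converges in norm to $\mathbf P-\mathbf I$. Weyl's inequality gives convergence of the eigenvalues at both ends.

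Finally, let $\Phi$ be a unit population eigenfunction for a simple eigenvalue $\lambda\ne1$. Approximating it by step functions in the same comparison shows that $\|\mathbf{QBQ}\Phi-(\lambda-1)\Phi\|_n\to0$ in probability. Whp exactly one sample eigenvalue lies in a small fixed neighborhood of $\lambda$. Its unit eigenvector therefore approaches $\pm\Phi$. □

## 5. Counting high-leverage observations

**5.1. *Polynomials on an interval.*** Both lemmas concern one variable satisfying (M).

**LEMMA 5.1.** *There is $c_0>0$ such that, for $n^{2/3}\le d\le n$, whp at least $c_0d^2/n$ observations have leverage at least $1-1/n$.*

**PROOF.** Take the interval to be $[0,1]$. Put $v=\eta d^2/n^2$, with $\eta$ a small constant. The constants below do not depend on $\eta$. Let $J$ index the observations in $[0,4v]$. Whp $|J|\le Cnv$, and at least $c_0nv$ observations lie in $[0,v]$.

Given $J$, the average of $\log(4v/|x_i-x_k|)$ over distinct pairs in $J$ has bounded mean and variance $O(1/|J|)$. It is therefore at most $C$ whp. Its terms are nonnegative. By Markov's inequality, at least half of the observations $x_i\le v$ then satisfy

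$$\prod_{k\in J,\,k\ne i}|x_i-x_k|\ge(v/C)^{|J|-1}.$$

For such an $i$, the Lagrange polynomial $L_i$ on the nodes in $J$ obeys $|L_i(x)|\le(Cx/v)^{|J|}$ for $x>4v$.

Put $D=\lfloor d/|J|\rfloor$, write $x=\sin^2(\vartheta/2)$, and define

$$F(\vartheta)=\Big(\frac{\sin(D\vartheta/2)}{D\sin(\vartheta/2)}\Big)^2,\qquad g(x)=\frac{F(\vartheta-\vartheta_i)+F(\vartheta+\vartheta_i)}{1+F(2\vartheta_i)}.$$

Then $g$ is a polynomial of degree below $D$, with $g(x_i)=1$. Since $|\sin((\vartheta\pm\vartheta_i)/2)|\ge\sqrt x-\sqrt{x_i}$, we have $0\le g(x)\le8/(D^2x)$ on $[4v,1]$.

The polynomial $L_ig^{|J|}$ has degree at most $d$. It equals 1 at $x_i$ and vanishes at the other nodes in $J$. At all remaining observations its modulus is at most

$$\big(C/(D^2v)\big)^{|J|}\le(C\eta)^{|J|}\le1/n,$$

for small $\eta$ and large $n$. The leverage of $x_i$ is thus at least $1-1/n$. □

**LEMMA 5.2.** *For $n^{2/3}\le d\le n^{3/4}$ and each $h>0$, $\mathbf EN(h)\le C_hd^2/n$.*

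**PROOF.** Take the interval to be $[-1,1]$, put $s=d^2/n$ and substitute $x=\cos(z/d)$. A polynomial $\phi$ of degree at most $d$ becomes an entire function $T(z)$ of exponential type at most 1, bounded on $\mathbb R$.

Call $z\in\mathbb R$ a *node* if $\cos(z/d)$ is an observation. The intensity of nodes at $z$ is comparable to $\operatorname{dist}(z,\pi d\mathbb Z)/s$. We shall choose large constants $\Lambda,a_1,a_2$, in that order. The expected number of observations with nodes within $a_2s$ of $\pi d\mathbb Z$ is $O(s)$.

Condition on one observation having a node $z_*$ at distance $r\ge a_2s$ from $\pi d\mathbb Z$. It suffices to prove

$$\Pr\{\text{its leverage exceeds }h\mid z_*\}\le Ce^{-c_0r/s}+Cde^{-s}.\tag{6}$$

Integrating (6) against the node intensity on $[0,\pi d]$ gives $O(s)$.

*Localization.* With $\operatorname{sinc}u=\sin u/u$, put

$$W(u)=\operatorname{sinc}(u/r)^{\lfloor r\rfloor}\prod_{k\ge1}\operatorname{sinc}\big(u/(2k^2)\big).$$

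This function has exponential type at most 2, and $W(0)=1$. With absolute constants,

$$|W(u)|\le Ce^{-c_0\sqrt{|u|}}\quad(u\in\mathbb R),\qquad|W(u)|\le e^{-c_0r}\quad(|u|\ge r/2).\tag{7}$$

The function $f(z)=T(z)W(z-z_*)$ attains its maximum modulus $F\ge|T(z_*)|$ on $\mathbb R$ at some point $z'$. Bernstein's inequality for functions of exponential type gives $|f^{(N)}|\le3^NF$ on $\mathbb R$.

*Interpolation.* Divide an interval $I$ of integer length $g<2\pi d$ into $100g$ equal cells. Call $I$ *good* if at least half of the cells contain $\Lambda$ or more nodes.

Suppose that $I$ is good and contains $z'$. Select $N=25g$ pairwise nonadjacent such cells, and interpolate $f$ at one node from each. The remainder at $z'$ is at most $F(3g)^N/N!\le F/2$. The moduli of the Lagrange coefficients sum to at most $(200g)^{N-1}/(N-1)!\le e^{200g}$. So $|f|\ge Fe^{-200g}/2$ at one of the selected nodes.

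We can make $\Lambda$ disjoint selections of nodes. Each observation has at most two nodes in $I$. Hence

$$T(z_*)^2\le\frac8\Lambda\Big(e^{200g}\max_{z\in I}|W(z-z_*)|\Big)^2\sum_i\phi(x_i)^2.\tag{8}$$

*Choice of intervals.* If $|z'-z_*|\le3r/4$, use one of the *near* intervals

$$[z_*+u,\ z_*+u+g_u],\qquad g_u=\lceil(1+|u|)^{1/3}\rceil,\quad u\in\mathbb Z,\quad|u|\le3r/4+1.$$

Otherwise use a *far* interval. This is a translate, by a multiple of $2\pi d$, of $[u,u+g]$, where $g=\lceil a_1s\rceil$ and $u\in[0,2\pi d]$ is an integer.

If $a_2/a_1$ is large, a far interval containing such a $z'$ stays at distance at least $r/2$ from $z_*$, and $200g\le c_0r$. By (7), the parenthesis in (8) is then bounded by an absolute constant in both cases. Choose $\Lambda$, depending only on $h$, so that (8) bounds the leverage by $h$. It remains to estimate the probability that some interval is not good.

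*Probabilities.* A near interval lies at distance at least $r/5$ from $\pi d\mathbb Z$. If it is not good, some $50g_u$ of its cells hold fewer than $50g_u\Lambda$ nodes in total. For each choice of cells, the count from the other observations is binomial with mean at least $c_0g_ur/s$. There are at most $2^{100g_u}$ choices. For large $a_2$, Chernoff's inequality bounds the failure probability by $e^{-c_0g_ur/s}$. Summing over $u$ gives the first term of (6).

A far interval has $g=o(d)$, and at most $25g$ of its cells come within $g/10$ of $\pi d\mathbb Z$. If it is not good, $25g$ of the other cells each hold fewer than $\Lambda$ nodes. The number of other observations with a node in any such union is binomial with mean at least $c_0a_1g$. For large $a_1$, the same argument gives a failure probability of at most $e^{-g}$. By periodicity there are only $O(d)$ far intervals to check. This proves (6). □

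**PROOF OF THEOREM 3.1.** Polynomials are dense, and leverage increases with the degree. If $d=o(n^{3/4})$, Lemma 5.2 gives $\mathbf EN_j(h)=O(n^{1/3}+d^2/n)=o(\sqrt n)$. Theorem 2.2(a) applies.

Otherwise $d/n^{3/4}$ stays away from zero along a subsequence. Lemma 5.1 then allows $a_n=c_0\min(d,n)^2/n^{3/2}$ in Theorem 2.2(c), which gives both remaining assertions. □

**5.2. *Splines.***

**PROOF OF THEOREM 3.2.** The mesh tends to zero in probability, so the rule is dense.

*Consistency.* Condition on the knots. Each knot interval contains at least $m-1$ independent points, with density at most $C$ times the uniform density on that interval. Different intervals are independent.

Call an interval *exceptional* if some polynomial of degree at most $q$ has maximum modulus 1 on it, but sum of squares at most $1/h$ at its observations. Every observation of leverage above $h$ lies in an exceptional interval.

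For such a polynomial, all but $m/\log m$ of the values have modulus at most $\delta=(\log m/(hm))^{1/2}$. The set where the modulus is at most $\delta$ has at most $q+1$ components. By the Remez inequality, its relative length is at most $4\delta^{1/q}$. It is therefore covered by $C$ cells of a fixed partition into $\lceil\delta^{-1/q}\rceil$ equal cells. Hence an interval is exceptional with probability at most

$$\delta^{-C}\,2^m\,(C\delta^{1/q})^{m-1-m/\log m}=m^{-(1+o(1))m/(2q)}.$$

Thus $\mathbf EN_j(h)\le Cn\,m^{-(1+o(1))m/(2q)}$, which is $o(\sqrt n)$ when $\liminf r_n>q$.

A linear spline attains its maximum modulus on an interval at an endpoint. If that endpoint is a knot, high leverage makes both adjoining intervals exceptional, so the probability bound is squared. Whp neither outermost interval is exceptional. For $q=1$, the condition $\liminf r_n>1/2$ therefore suffices.

*Collapse.* Suppose that eventually $r_n\le a<1/(q+1)$. By (M), the sample spacings are, up to bounded factors and a common scale, independent standard exponential variables. Form disjoint blocks of $q+1$ consecutive interior knot intervals, and denote the knots of a block by $t_0<\cdots<t_{q+1}$.

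Put $\delta=(\log n)^{-1/2}$. Call a block *special* if the two exponentials adjacent to $t_1$ lie in $[m,2m]$ and all its others are at most $\delta$. These events are independent, with probability at least

$$(c_0\delta)^{(q+1)m}\ge n^{-(q+1)a/2-o(1)}.$$

There are $n^{1-o(1)}$ blocks. So for some $\varepsilon>0$, whp at least $n^{1/2+\varepsilon}$ of them are special.

Let $B$ be the normalized B-spline on a special block. It vanishes outside $(t_0,t_{q+1})$, and

$$B(t_1)=\prod_{k=2}^q\frac{t_1-t_0}{t_k-t_0}\ge c_0,\qquad|B'|\le\frac{q}{\min(t_1-t_0,\,t_2-t_1)}.$$

Every other observation in the block lies within $C\delta(t_1-t_0)$ of one of its ends, so $B\le C\delta$ there. The leverage of $t_1$ is at least $1/(1+Cm\delta^2)$, which tends to 1. Theorem 2.2(c) applies. □

**5.3. *Polynomials for Gaussian data.***

**PROOF OF THEOREM 3.3(b).** After a sign change, some pair $X,Y$ has correlation $\rho$. Choose $\alpha'$ with $(1-\rho)/2<\alpha'<\min(\alpha,1)$, and put $\tau=\sqrt{2(1-\alpha')\log n}$.

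Whp all values of $X$ lie in $[-\log n,\log n]$ and are separated by at least $n^{-3}$. Also, whp only $n^{\alpha'+o(1)}$ of them exceed $\tau-1$. For an observation $x_i>\tau$, consider

$$\phi(x)=\Big(1-\frac{(x-x_i)^2}{4\log^2n}\Big)^{\lfloor d/4\rfloor}\prod_{k\ne i,\ x_k>\tau-1}\frac{x-x_k}{x_i-x_k}.$$

This polynomial has degree at most $d$ and equals 1 at $x_i$. At every other observation its modulus is at most

$$\exp\big(n^{\alpha'+o(1)}-c_0n^\alpha/\log^2n\big)\le1/n.$$

So all observations above $\tau$ have leverage at least $1-1/n$. The same holds for $Y$.

Integrating the bivariate density over $[\tau,\tau+1]^2$ gives

$$n\Pr\{X>\tau,Y>\tau\}\ge n^{1-2(1-\alpha')/(1+\rho)-o(1)}\to\infty.$$

The number of coincidences therefore tends to infinity in probability, and Lemma 4.2 gives collapse. □

## 6. Discussion: scope and open problems

These thresholds say how large the spaces may be before the eigenanalysis loses its meaning. They do not identify the dimension that minimizes estimation error, which will depend on smoothness. Nor do they rule out a fixed fraction at moderate sample sizes. The special blocks of Section 5.2 are very rare, and spline collapse may require an enormous $n$.

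The proofs suggest a diagnostic. Before interpreting a small eigenvalue, one should look for observations with high leverage in two variables at once. Lemma 4.2 shows, for any data set, that leverages near 1 at such an observation produce an apparent equation on their own.

Three refinements remain open: the exact spline constant for $q\ge2$, the subpolynomial factor in the Gaussian threshold, and the limiting law of $\hat\lambda_1$ when $d/n^{3/4}$ converges to a positive constant. Our arguments also do not cover a growing number of variables, or spaces selected by looking at several variables jointly.
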